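# Sharp thresholds for linear separability with missing data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The perceptron halts on an incomplete sample only if that sample is linearly separable once its missing values have been handled. We locate the sample size $n$ at which separability is lost, assuming that the input has a density on $\mathbb R^d$ and that each observation reveals $k$ uniformly chosen coordinates, independently of the data. Suppose first that $k\ge3$ is fixed and that the Bayes risk with missing values tends to $1/2$. This holds for all independent inputs with balanced labels, even if the complete data are separable. The threshold is then $2c_{k,1}d$ for a fixed constant imputation and $2c_{k,2}d$ for the best one, where $c_{k,\ell}$ is the $\ell$-orientability threshold of random $k$-uniform hypergraphs. For $k=3$, these values are about $1.836\,d$ and $3.953\,d$. Pattern-by-pattern separability lasts until $n\asymp d^{k(k+1)/(k+2)}$. When $k$ and $d-k$ both diverge, the worst-case thresholds of the two imputation strategies are $2d$ and $4d$, with no condition on the Bayes risk. We also correct an earlier upper bound on the separability of two balls and give its optimal form.

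## 1 Introduction

A linear classifier cannot be fitted to a data set with empty entries until something has been done about them. One may fill them with constants, or use a different classifier on each missing pattern, which is the Pattern-by-Pattern (P-b-P) strategy. Even when values are Missing Completely At Random (MCAR; Rubin, 1976), either choice may destroy linear separability. This property decides whether the perceptron halts (Novikoff, 1962), and when it holds, logistic regression has no maximum likelihood estimator.

**Separability of complete data.** For points in general position with random labels, Wendel (1962) and Cover (1965) computed the probability of separability, which drops at twice the dimension. Wagner and Welzl (2001) proved that random labels are the worst case among absolutely continuous distributions. Candès and Sur (2020) found the threshold of the Gaussian logistic model, and Tikhomirov (2023) treated i.i.d. coordinates that may be discrete. Without general position, the number of separable labelings is an alternating sum over subsets of the sample (Winder, 1966; Zaslavsky, 1975).

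**Sparse random systems.** With few observed coordinates, an imputed sample is far from general position, and separability becomes a sparse system of linear inequalities. For a related model, Gamarnik (2004) proved that a feasibility threshold exists. Explicit thresholds are known for a purely combinatorial question, the orientability of random hypergraphs, which arises in cuckoo hashing (Dietzfelbinger et al., 2010; Fountoulakis and Panagiotou, 2012; Frieze and Melsted, 2012; Fountoulakis et al., 2016).

**Classification with missing values.** Reyero Lobo et al. (2025) asked with what probability separability survives missing values. They viewed this as a coordinate version of the rare eclipse problem of Bandeira et al. (2014). They gave a two-point example where separability is lost, and bounds for two classes contained in balls. Verchand and Montanari (2024) studied the risk of imputed logistic regression in high dimension, and Kou et al. (2026) the sample complexity of learning large-margin halfspaces from erased examples. To our knowledge, the separability threshold of a sparsely observed sample had not been determined.

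**Contributions.** We first give the optimal bounds for two balls (Section 3). We then compare the probability of separability with two probabilities of linear independence, for any distribution and any missing mechanism (Section 4). Section 5 contains the main results, for inputs with a density and $k$ uniformly chosen MCAR coordinates. For fixed $k\ge3$ and Bayes risk tending to $1/2$, the thresholds of fixed and optimized imputation are exactly twice two orientability thresholds. Above them, every imputed linear classifier fails on a positive fraction of the training set. When $k$ and $d-k$ diverge, we obtain the exact worst case over all distributions. Section 6 gives the limiting probability of P-b-P separability for fixed $k$ and Bayes risk tending to $1/2$.

## 2 Preliminaries on linear separability with missing values

**Missing data.** Let $X\in\mathbb R^d$ be the input, $Y\in\{-1,1\}$ the label, and $S\subset[d]$ the set of observed coordinates. Write $Z=(X_S,S)$. The training sample consists of $n$ independent copies $(Z_i,Y_i)$ of $(Z,Y)$. The Bayes classifier and the Bayes risk with missing values are
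$$h^\star(Z)=\operatorname{sign}\mathbb E[Y\mid Z],\qquad \mathcal R^\star=\mathbb P(h^\star(Z)\ne Y),$$
with $\operatorname{sign}0=1$. All limits are taken as $d\to\infty$, and the law of $(X,Y)$ may depend on $d$.

**Assumption 1 (MCAR, $k$ observed coordinates).** $S$ is independent of $(X,Y)$ and uniform among the subsets of $[d]$ of size $k$, where $1\le k\le d-1$.

**Assumption 2 (Density).** $X$ has a density on $\mathbb R^d$.

Assumption 1 is the uniform missing pattern model in the appendix of Reyero Lobo et al. (2025).

**Three strategies.** Imputing with $a\in\mathbb R^d$ and applying a linear classifier gives the score
$$f_{b,w,a}(Z)=b+\sum_{j\in S}w_jX_j+\sum_{j\notin S}w_ja_j .$$
A score $f$ *separates* the sample if $Y_if(Z_i)>0$ for all $i$. We consider three events.

- $\mathrm{Sep}_1$ (*fixed imputation*): some $f_{b,w,a}$ separates the sample, where $a$ is a given deterministic vector.
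- $\mathrm{Sep}_2$ (*optimized imputation*): some $f_{b,w,a}$ separates the sample, where $a$ is also free.
- $\mathrm{Sep}_{\rm PbP}$: for each pattern, an affine function of the observed coordinates separates the observations with that pattern.

Thus $\mathrm{Sep}_1\subset\mathrm{Sep}_2\subset\mathrm{Sep}_{\rm PbP}$. Let $\mathbf 1_S$ be the indicator vector of $S$, and set
$$\varphi_1(Z)=\big(1,\ (X-a)\odot\mathbf 1_S\big)\in\mathbb R^{d+1},\qquad \varphi_2(Z)=\big(X\odot\mathbf 1_S,\ \mathbf 1_S\big)\in\mathbb R^{2d}.$$

**Lemma 2.1.** *Grant Assumption 1 and let $\ell\in\{1,2\}$. Every score of strategy $\ell$ is a linear form in $\varphi_\ell(Z)$. Moreover, $\mathrm{Sep}_\ell$ holds if and only if some linear form in $\varphi_\ell(Z)$ separates the sample.*

The correspondence between optimizing the constants and appending the mask is due to Le Morvan et al. (2020).

## 3 Two balls

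In the model of Reyero Lobo et al. (2025), the classes lie in Euclidean balls with centers $c_1\neq c_2$. The radii are independent and uniform on $[0,\|c_1-c_2\|/2]$. The pattern $S$ is independent of the radii, with an arbitrary law. Let $P$ be the probability that the projections of the balls on $S$ are disjoint, and define
$$\omega=\frac{\mathbb E\|(c_1-c_2)_S\|^2}{\|c_1-c_2\|^2},\qquad 
\Psi(x)=\begin{cases}2x,&0\le x\le 1/4,\\ 1-2(1-\sqrt x)^2,&1/4\le x\le1.\end{cases}$$

**Proposition 3.1 (Optimal bounds for two balls).** *We have $\omega\le P\le\Psi(\omega)$. For $d\ge2$, each bound is attained for every $\omega\in[0,1]$.*

Proposition 3.3 of Reyero Lobo et al. (2025) states that $\omega\le P\le\sqrt\omega$. Its lower bound is therefore optimal. Its upper bound is incorrect, since $\Psi(\omega)>\sqrt\omega$ on $(1/4,1)$. For instance, let $c_1-c_2=(1,1)$ and let exactly one coordinate be observed. Then $\omega=1/2$ and $P=2\sqrt2-2>1/\sqrt2$.

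This model projects both classes on one common pattern. In a training sample each observation has its own pattern, which is the situation we study from now on.

## 4 Separability and the Bayes classifier

Let $\varphi$ be any measurable feature map into a Euclidean space. Call a set $A\subset[n]$ *free* if the family $(\varphi(Z_i))_{i\in A}$ is linearly independent. Split the sample according to whether the Bayes classifier is right:
$$I_+=\{i:h^\star(Z_i)=Y_i\},\qquad I_-=[n]\setminus I_+ .$$
Write $\mathbb P_Z$ for the probability conditional on $Z_1,\dots,Z_n$.

**Proposition 4.1 (Comparison with linear independence).** *For every law of $(Z,Y)$,*
$$\mathbb P_Z(I_-\text{ is not free})\ \le\ \mathbb P_Z(\text{no linear form in }\varphi\text{ separates the sample})\ \le\ 2\,\mathbb P_Z(I_+\text{ is not free}).$$

Neither MCAR nor general position is required. The proof adapts the deletion and restriction recursion behind Cover's formula to informative labels.

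The sets $I_-$ and $I_+$ have about $n\mathcal R^\star$ and $n(1-\mathcal R^\star)$ elements. When $\mathcal R^\star$ is close to $1/2$, both resemble a random half of the sample, and it remains to decide when such a half is free.

## 5 Constant imputation

### 5.1 Few observed coordinates

**Assumption 3 (Weak observed signal).** $\mathcal R^\star\to1/2$.

This assumption places no lower bound on the Bayes risk of the complete data, which may be zero.

**Proposition 5.1.** *Grant Assumption 1.*

1. *If $X_1,\dots,X_d$ are independent, then $1-2\mathcal R^\star\le|\mathbb EY|+\sqrt{k/d}$, whatever the law of $Y$ given $X$.*
2. *If the classes are balanced and $X\mid Y=y\sim\mathcal N(\mu_y,\Sigma)$ with $\Sigma$ invertible, then*
$$1-2\mathcal R^\star\le\|\mu_1-\mu_{-1}\|\sqrt{\frac{k}{2\pi d\,\lambda_{\min}(\Sigma)}}.$$

For fixed $k$, Assumption 3 thus covers all balanced logistic models and all balanced separable models with independent inputs. It also covers balanced linear discriminant analysis when $\|\mu_1-\mu_{-1}\|^2=o(d\,\lambda_{\min}(\Sigma))$.

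Let $Q_j(\xi)=\mathbb P(\mathrm{Poisson}(\xi)\ge j)$. For $k\ge3$ and $\ell\in\{1,2\}$, define
$$c_{k,\ell}=\frac{\xi}{k\,Q_\ell(\xi)^{k-1}},\quad\text{where $\xi>0$ is the unique solution of}\quad\frac{\xi\,Q_\ell(\xi)}{Q_{\ell+1}(\xi)}=k\ell .$$

**Theorem 5.2 (Exact thresholds).** *Fix $k\ge3$, $\ell\in\{1,2\}$ and $\alpha>0$. Grant Assumptions 1, 2 and 3, and let $n/d\to\alpha$.*

1. *If $\alpha<2c_{k,\ell}$, then $\mathbb P(\mathrm{Sep}_\ell)\to1$.*
2. *If $\alpha>2c_{k,\ell}$, then $\mathbb P(\mathrm{Sep}_\ell)\to0$. Moreover, there is $\zeta=\zeta(k,\ell,\alpha)>0$ such that, with probability tending to one, every score $f$ of strategy $\ell$ has $Y_if(Z_i)\le0$ for at least $\zeta n$ indices $i$.*

| Observed coordinates $k$ | 3 | 4 | 5 |
|---|---|---|---|
| Fixed imputation, $2c_{k,1}$ | 1.8359 | 1.9535 | 1.9849 |
| Optimized imputation, $2c_{k,2}$ | 3.9528 | 3.9930 | 3.9989 |

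Under these assumptions, the thresholds depend on neither the input distribution nor the value of the fixed imputation vector. Three entries per observation already give about 92% of Cover's capacity $2d$.

The second item limits every extension of the positive results of Reyero Lobo et al. (2025) to imputed samples. Take $X\sim\mathcal N(0,I_d)$ and $Y=\operatorname{sign}\langle w,X\rangle$ with $w\ne0$. The complete sample is separable for every $n$. Yet when $n/d\to\alpha>2c_{k,2}$, with probability tending to one no choice of constants makes the imputed sample even nearly separable.

The theorem follows from Proposition 4.1 and the next result. Here $\operatorname{nul}(A)$ denotes $|A|$ minus the rank of $(\varphi_\ell(Z_i))_{i\in A}$.

**Proposition 5.3 (Rank of an imputed design).** *Fix $k\ge3$ and $\ell\in\{1,2\}$, grant Assumptions 1 and 2, and let $n/d\to\alpha<\infty$. Let $H\subset[n]$ be independent of $Z_1,\dots,Z_n$, and let $A\subset[n]$ be any random set. Assume that $|H|/d\to c$ and $|A\triangle H|/d\to0$ in probability. With probability tending to one:*

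1. *if $c<c_{k,\ell}$, then $A$ is free for $\varphi_\ell$;*
2. *if $c>c_{k,\ell}$, then $\operatorname{nul}(A)\ge\varepsilon d$, where $\varepsilon=\varepsilon(k,\ell,c,\alpha)>0$.*

The difficult case is $\ell=2$. The mask columns of $\varphi_2$ have entries in $\{0,1\}$, so their rank cannot be obtained by a genericity argument. We show that this rank equals a matching number up to $o(d)$, simultaneously for all $2^n$ subsamples. The matroid partition theorem then gives exact linear independence.

### 5.2 Many observed coordinates

We now drop Assumption 3 and let $k$ depend on $d$. This includes the case where a constant proportion of the entries is missing.

**Theorem 5.4 (Worst case over distributions).** *Grant Assumptions 1 and 2. Let $\ell\in\{1,2\}$ and $\varepsilon\in(0,1)$.*

1. *There is $k_0=k_0(\varepsilon)$ such that, if $k_0\le k\le d-k_0$ and $n\le(2\ell-\varepsilon)d$, then $\mathbb P(\mathrm{Sep}_\ell)\to1$.*
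2. *For any $k$, if $n\mathcal R^\star\ge(\ell+\varepsilon)d$, then $\mathbb P(\mathrm{Sep}_\ell)\to0$.*

The constant $2\ell$ cannot be increased, even for separable classes.

**Example 5.5 (Separable classes attain the worst case).** Let $Y$ be a fair sign, $U$ uniform on $[1,2]$ and $G\sim\mathcal N(0,I_d-\mathbf 1\mathbf 1^\top/d)$, all independent. Set $X=G+d^{-2}YU\mathbf 1$. Then $X$ has a density and $Y\sum_jX_j\ge1/d$, so the classes are linearly separable.

Given $U$ and $S$, the two class distributions of $X_S$ are Gaussian, at Mahalanobis distance
$$2d^{-2}U\sqrt{kd/(d-k)}\le4/d .$$
Hence $\mathcal R^\star\ge\Phi(-2/d)\to1/2$, where $\Phi$ is the standard normal distribution function. By Theorem 5.4, $\mathbb P(\mathrm{Sep}_\ell)\to0$ whenever $n\ge(2\ell+\varepsilon)d$, for every $k\le d-1$.

## 6 Pattern-by-pattern perceptron

**Proposition 6.1.** *Fix $k\ge1$ and grant Assumptions 1, 2 and 3. If $n\sim\lambda\binom dk^{(k+1)/(k+2)}$ with $\lambda>0$, then*
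$$\mathbb P(\mathrm{Sep}_{\rm PbP})\to\exp\Big(-\frac{\lambda^{k+2}}{2^{k+1}(k+2)!}\Big).$$

For $k=3$, P-b-P separability lasts until $n\asymp d^{12/5}$, against $n\asymp d$ for imputation. It is nevertheless lost at $n=o\big(\binom dk\big)$, when almost all patterns are still absent from the sample.

## 7 Conclusion

For inputs with a density and uniform MCAR patterns, we determined when imputation destroys separability in two regimes. With a fixed number $k\ge3$ of observed coordinates and a weak observed signal, the threshold is $2c_{k,\ell}d$. When $k$ and $d-k$ diverge, the worst-case threshold is $2\ell d$. These results concern the convergence of the perceptron and not its accuracy: under Assumption 3, it halts below the threshold although no classifier is asymptotically better than a coin.

We have not determined the worst case over all distributions for fixed $k\ge3$. By Proposition 5.3 with $A=H=[n]$ and Theorem 5.2, it lies between $c_{k,\ell}d$ and $2c_{k,\ell}d$. Whether it equals the upper value, which would be a sparse analogue of the Wagner–Welzl theorem, is left open.

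---

# Appendix

**Notations.** We write w.h.p. for "with probability tending to one". For $A\subset[n]$ and $T\subset[d]$, let $N_A(T)=|\{i\in A:S_i\subset T\}|$.

The *incidence graph* is the bipartite graph that joins $i\in[n]$ to each $j\in S_i$. Let $\nu(A)$ be the maximum size of a matching between $A$ and $[d]$ in this graph. Let $\rho(A)$ be the real rank of $(\mathbf 1_{S_i})_{i\in A}$. König's theorem gives
$$\nu(A)=\min_{T\subset[d]}\big\{|T|+|A|-N_A(T)\big\}.\tag{1}$$
We call $A$ *matchable* if $\nu(A)=|A|$, that is, if $N_A(T)\le|T|$ for all $T$. The quoted theorems and the auxiliary lemmas are in Appendix E.

## A Proofs of Sections 2 and 3

**Proof of Lemma 2.1.** We have
$$f_{b,w,a}(Z)=b+\langle w,a\rangle+\sum_{j\in S}w_j(X_j-a_j),$$
which settles the case $\ell=1$. Since $|S|=k$, this score also equals $\sum_{j\in S}(w_jX_j+u_j)$, with $u_j=-w_ja_j+(b+\langle w,a\rangle)/k$.

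Conversely, suppose that a pair $(w,u)$ separates the sample. The inequalities are strict, so we may assume that all $w_j$ are nonzero. Then take $a_j=-u_j/w_j$ and $b=-\langle w,a\rangle$. ∎

**Proof of Proposition 3.1.** Let $V=\|(c_1-c_2)_S\|^2/\|c_1-c_2\|^2$. The projections are disjoint exactly when the sum of the radii is less than $\|(c_1-c_2)_S\|$. Given $S$, this has the probability that two independent uniform variables on $[0,1]$ sum to less than $2\sqrt V$, which is $\Psi(V)$. Thus $P=\mathbb E\Psi(V)$.

The derivative $\Psi'(x)=\min(2,\,2/\sqrt x-2)$ is nonincreasing, so $\Psi$ is concave. Since $\Psi(0)=0$ and $\Psi(1)=1$, we get $\mathbb EV\le P\le\Psi(\mathbb EV)$.

The lower bound is attained when $S\in\{\emptyset,[d]\}$ almost surely. The upper bound is attained when $S=\{1\}$ and $c_1-c_2=(\sqrt\omega,\sqrt{1-\omega},0,\dots,0)$. ∎

## B (Comparison) Proofs of Section 4

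**Lemma B.1.** *Fix vectors $v_1,\dots,v_m$. Let $\sigma$ be uniform on $\{-1,1\}^m$ and let $B$ be a uniform random subset of $[m]$. Let $p$ be the probability that no $\theta$ satisfies $\sigma_i\langle\theta,v_i\rangle>0$ for all $i$. Let $q$ be the probability that $(v_i)_{i\in B}$ is linearly dependent. Then $q\le p\le2q$.*

*Proof.* We use induction on $m$. If $m=0$, then $p=q=0$. If $v_m=0$, then $p=1$ and $q\ge1/2$.

Assume that $v_m\ne0$. Let $(p',q')$ be the probabilities for $v_1,\dots,v_{m-1}$, and $(p'',q'')$ those for their orthogonal projections on $v_m^\perp$. Conditioning on whether $m\in B$ gives $q=(q'+q'')/2$.

Fix $\sigma_1,\dots,\sigma_{m-1}$, and let $K$ be the open convex set of solutions of the first $m-1$ inequalities. Count the values of $\sigma_m$ for which the full system is feasible. There are none if $K$ is empty, two if $K$ meets $v_m^\perp$, and one otherwise. The count is therefore
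$$\mathbf 1\{K\ne\emptyset\}+\mathbf 1\{K\cap v_m^\perp\ne\emptyset\}.$$
Averaging gives $p=(p'+p'')/2$, and the induction hypothesis concludes. ∎

**Proof of Proposition 4.1.** Condition on $Z_1,\dots,Z_n$. Set $v_i=\varphi(Z_i)$ and
$$r_i=\mathbb P(Y_i\ne h^\star(Z_i)\mid Z_i)\le1/2 .$$
Generate the labels as follows. Independently, declare each index $i$ *noisy* with probability $2r_i$. Noisy indices receive independent fair signs. The others, which form a set $E$, receive $h^\star(Z_i)$.

Let $B$ be a uniform random subset of the noisy indices. Then $B$ has the law of $I_-$, and $E\cup B$ has the law of $I_+$. It suffices to prove both inequalities given $E$, with these two sets in place of $I_-$ and $I_+$.

If the noisy observations are not separable, neither is the sample. Lemma B.1 then gives the lower bound.

The upper bound is trivial if $E$ is not free. If $E$ is free, choose $\theta_0$ with $\langle\theta_0,v_i\rangle=Y_i$ for $i\in E$. Project the noisy vectors on $F=\operatorname{span}(v_i:i\in E)^\perp$. If some $\theta_1\in F$ separates the projected vectors, then $\theta_0+t\theta_1$ separates the whole sample for large $t$. Moreover, the projections indexed by $B$ are dependent exactly when $E\cup B$ is not free. Lemma B.1, applied to the projected vectors, gives the upper bound. ∎

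## C (Imputation) Proofs of Section 5

### C.1 Proof of Proposition 5.1

Suppose that the inputs are independent. Let $\mathbb E[Y\mid X]=\sum_{J\subset[d]}f_J(X_J)$ be the orthogonal Hoeffding decomposition. Then $\mathbb E[Y\mid Z]=\sum_{J\subset S}f_J$ and $\sum_J\mathbb Ef_J^2\le1$. For nonempty $J$ we have $\mathbb P(J\subset S)\le k/d$. Hence
$$(1-2\mathcal R^\star)^2=\big(\mathbb E\,|\mathbb E[Y\mid Z]|\big)^2\le\sum_J\mathbb P(J\subset S)\,\mathbb Ef_J^2\le(\mathbb EY)^2+k/d .$$

In the Gaussian case, let $D_S$ be the Mahalanobis distance between the classes on $S$. Then
$$1-2\mathcal R^\star=\mathbb E[2\Phi(D_S/2)-1]\le\mathbb ED_S/\sqrt{2\pi}.$$
Also $D_S^2\le\|(\mu_1-\mu_{-1})_S\|^2/\lambda_{\min}(\Sigma)$. Jensen's inequality concludes. ∎

### C.2 A criterion for linear independence

**Lemma C.1.** *Under Assumptions 1 and 2, the following hold almost surely for all $A\subset[n]$.*

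1. *If $A$ is matchable, it is free for $\varphi_1$.*
2. *If $|A'|\le\nu(A')+\rho(A')$ for all $A'\subset A$, then $A$ is free for $\varphi_2$.*

*Proof.* Given the patterns, the inputs have a joint density, and the minors of the design matrix are polynomials in the inputs. There are finitely many sets $A$. It is thus enough to find, for each $A$, one value of the inputs that makes $A$ free.

For item 1, let $X_i-a$ be the basis vector of the coordinate matched to $i$.

For item 2, Theorem E.2 gives a partition $A=A_1\sqcup A_2$ with $A_1$ matchable and $\rho(A_2)=|A_2|$. For $i\in A_1$, let $X_i$ be the basis vector of the coordinate matched to $i$. For $i\in A_2$, let $X_i=0$. Consider a vanishing linear combination of the vectors $\varphi_2(Z_i)$, $i\in A$. Its first $d$ coordinates force the coefficients on $A_1$ to vanish. Its last $d$ coordinates then force those on $A_2$ to vanish. ∎

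### C.3 Proof of Proposition 5.3

Put $C=\alpha+1$ and choose $\delta\in(0,1)$ with $e^2C\delta^{k-2}\le1/2$. By Lemma E.5, w.h.p.
$$N_{[n]}(T)\le|T|\quad\text{for all }|T|\le\delta d,\tag{2}$$
and all sets of at most $\delta d$ indices are matchable. Choose $\gamma\in(0,1)$ with $2\gamma<|c-c_{k,\ell}|$, and let $\varepsilon=\gamma\delta^k/4$.

A uniform pattern lies in a given set of size at least $\delta d$ with probability at least $\delta^k-o(1)$. Chebyshev's inequality therefore gives the following fact.

(∗) *Uniformly over fixed sets $T$ with $|T|\ge\delta d$, w.h.p. at least $2\varepsilon d$ out of $\lfloor\gamma d\rfloor$ independent uniform patterns lie in $T$.*

Given $H$, the patterns indexed by $H$ are independent and uniform, so Theorem E.1 applies to them.

**Case $c>c_{k,\ell}$.** Set aside the last $\lfloor\gamma d\rfloor$ indices of $H$. W.h.p. at least $(c-2\gamma)d$ indices remain, and by Theorem E.1 some set $T$ contains more than $\ell|T|$ of their patterns. Choose such a $T$ using only these patterns. By (2), $|T|>\delta d$.

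Applying (∗) to the indices set aside gives $N_H(T)\ge\ell|T|+2\varepsilon d$ w.h.p. The vectors $\varphi_\ell(Z_i)$ with $S_i\subset T$ lie in a space of dimension at most $\ell|T|+1$. Thus w.h.p.
$$\operatorname{nul}(A)\ge2\varepsilon d-|A\triangle H|-1\ge\varepsilon d .$$

**Case $c<c_{k,\ell}$.** We claim that w.h.p.
$$N_H(T)\le\ell|T|-2\varepsilon d\quad\text{for all }|T|\ge\delta d.\tag{3}$$
On the event that (3) fails, choose a violating set $T$ and then add $\lfloor\gamma d\rfloor$ fresh patterns to those of $H$. By (∗), except with probability $o(1)$, the set $T$ now contains more than $\ell|T|$ patterns. The enlarged family has at most $(c+2\gamma)d$ patterns w.h.p., so by Theorem E.1 this event has probability $o(1)$. This proves (3).

W.h.p. we also have $|A\triangle H|\le\varepsilon d$. Together with (2) and (3), this gives
$$N_A(T)\le\kappa|T|\quad\text{for all }T\subset[d],\qquad\text{where }\kappa=\max(1,\ell-\varepsilon).\tag{4}$$
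If $\ell=1$, then $A$ is matchable and Lemma C.1 concludes.

Let $\ell=2$, so that $1\le\kappa<2$. By Lemma E.7, w.h.p.
$$\rho(A')\ge\nu(A')-\delta(2/\kappa-1)d\quad\text{for all }A'\subset[n].$$
Take $A'\subset A$. If $|A'|\le\delta d$, then $\nu(A')=|A'|$. Otherwise, (1) and (4) give
$$\nu(A')\ge\min_T\big\{N_{A'}(T)/\kappa+|A'|-N_{A'}(T)\big\}\ge|A'|/\kappa ,$$
and therefore
$$\nu(A')+\rho(A')\ge\frac{2|A'|}\kappa-\Big(\frac2\kappa-1\Big)\delta d\ge|A'| .$$
Lemma C.1 shows that $A$ is free. ∎

### C.4 Proof of Theorem 5.2

Let $r_i$ be as in Appendix B. Let $U_1,\dots,U_n$ be independent uniform variables on $[0,1]$, independent of the data. Define
$$A_-=\{i:U_i\le r_i\}\ \subset\ H=\{i:U_i\le1/2\}\ \subset\ A_+=\{i:U_i\le1-r_i\}.$$
Given $Z_1,\dots,Z_n$, the sets $A_-$ and $A_+$ have the laws of $I_-$ and $I_+$. The set $H$ is independent of the $Z_i$, and $|H|/d\to\alpha/2$ in probability. By Assumption 3,
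$$\mathbb E|A_+\setminus A_-|=n(1-2\mathcal R^\star)=o(d).$$
Hence Proposition 5.3 applies to both $A_-$ and $A_+$, with $c=\alpha/2$.

If $\alpha<2c_{k,\ell}$, then $I_+$ is free w.h.p. Item 1 follows from Proposition 4.1 and Lemma 2.1.

Suppose that $\alpha>2c_{k,\ell}$. Then $\operatorname{nul}(I_-)\ge\varepsilon d$ w.h.p., so the event
$$\Omega=\big\{\mathbb E[\operatorname{nul}(I_-)\mid Z_1,\dots,Z_n]\ge\varepsilon d/2\big\}$$
holds w.h.p. Given the $Z_i$, the indicators of $i\in I_-$ are independent, and each changes $\operatorname{nul}(I_-)$ by at most one. On $\Omega$, the bounded differences inequality gives
$$\mathbb P_Z\big(\operatorname{nul}(I_-)\le\varepsilon d/4\big)\le e^{-\varepsilon^2d^2/(8n)} .$$

Let $0<\zeta<\varepsilon/(4(\alpha+1))$, and let $L\subset[n]$ have size $n-\lfloor\zeta n\rfloor$. If $I_-\cap L$ is free, then $\operatorname{nul}(I_-)\le\zeta n\le\varepsilon d/4$ for large $d$. Proposition 4.1, applied to the subsample $L$, thus gives on $\Omega$
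$$\mathbb P_Z(L\text{ is separable})\le\mathbb P_Z(I_-\cap L\text{ is free})\le e^{-\varepsilon^2d^2/(8n)} .$$
There are at most $(e/\zeta)^{\zeta n}$ such sets $L$. For $\zeta$ small enough in terms of $\varepsilon$ and $\alpha$, the union bound tends to zero. A score with fewer than $\zeta n$ nonpositive margins would separate one of these sets, so item 2 follows. ∎

### C.5 Proof of Theorem 5.4

For item 2, $|I_-|$ is binomial with mean at least $(\ell+\varepsilon)d$. W.h.p. it exceeds $\ell d+1$, and then $I_-$ is not free. Proposition 4.1 concludes.

For item 1, set $\gamma=\varepsilon/10$, $m=\lfloor(1-\gamma)d\rfloor$ and $D=\lfloor(\ell-4\gamma)d\rfloor$. Note that $n\le4d$.

**Step 1: matchings.** Take $k_0\ge3$ with $4e^2(1-\gamma)^{k_0-2}\le1/2$. By Lemma E.5, w.h.p. every set of at most $m$ indices is matchable.

**Step 2: rank of the masks.** We adapt an argument of Odlyzko (1988). Let $V\subset\mathbb R^d$ be a subspace of dimension at most $(1-\gamma)d$. There is a set $J$ of at least $\gamma d$ coordinates such that a vector of $V$ is determined by its entries outside $J$.

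Given $S\setminus J$, the set $S\cap J$ is uniform among the subsets of $J$ of a known size, and at most one value puts $\mathbf 1_S$ in $V$. There are at least $|J|$ possible values, unless $S\cap J=\emptyset$ or $J\subset S$. These two events have probabilities at most $(1-\gamma)^k$ and $(1-\gamma)^{d-k}$. Hence
$$\mathbb P(\mathbf 1_S\in V)\le p:=2(1-\gamma)^{k_0}+\frac1{\gamma d}.$$

Suppose that a set $A$ of $m$ indices has $\rho(A)<(1-2\gamma)d$, and expose its masks in increasing order. For large $d$, at least $\gamma d/2$ of them lie in the span of their predecessors, and this span has dimension at most $m$. There are at most $3^n$ choices for $A$ together with these indices. The probability that such an $A$ exists is therefore at most $3^{4d}p^{\gamma d/2}$. This tends to zero if $k_0$ is large enough.

**Step 3: w.h.p. all sets of at most $D$ indices are free.** For $\ell=1$, this follows from Step 1 and Lemma C.1. For $\ell=2$, let $|A'|\le D$. If $|A'|\le m$, then $\nu(A')=|A'|$. Otherwise, for large $d$,
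$$\nu(A')+\rho(A')\ge m+(1-2\gamma)d\ge D\ge|A'| .$$
Lemma C.1 applies again.

**Step 4: projection.** Let $V_i=Y_i\varphi_\ell(Z_i)$. If $\mathrm{Sep}_\ell$ fails, Gordan's theorem gives a nonempty set $L$ and positive coefficients $\lambda_i$ with $\sum_{i\in L}\lambda_iV_i=0$. The cone generated by $(V_i)_{i\in L}$ is then a linear space. On the event of Step 3 we have $|L|>D$, so this space has dimension at least $D$.

Let $\Gamma$ be a standard Gaussian matrix with $D$ rows, independent of the data. Almost surely, $\Gamma$ maps this space onto $\mathbb R^D$. The origin is then interior to the convex hull of $\Gamma V_1,\dots,\Gamma V_n$.

Given $\Gamma$, these vectors are i.i.d. Add to them independent Gaussian noises with variance tending to zero. An interior point stays in the convex hull under small perturbations, so Theorem E.3 and Fatou's lemma give
$$1-\mathbb P(\mathrm{Sep}_\ell)\le o(1)+\mathbb P\big(\mathrm{Bin}(n-1,1/2)\ge D\big).$$
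Finally $D-n/2\ge\varepsilon d/10-1$, so the last term tends to zero. ∎

## D (P-b-P) Proof of Proposition 6.1

Let $K=\binom dk$ and $r=k+2$. Then $n^r/K^{r-1}\to\lambda^r$ and $n/K\to0$. A pattern seen fewer than $r$ times carries affinely independent points almost surely, so it is separable. W.h.p. no pattern is seen more than $r$ times, since $n^{r+1}/K^r\to0$.

Let $W$ be the number of patterns seen exactly $r$ times. Its $j$-th factorial moment is
$$\frac{K!}{(K-j)!}\,\frac{n!}{(n-jr)!\,(r!)^j}\,K^{-jr}\Big(1-\frac jK\Big)^{n-jr}\longrightarrow\Big(\frac{\lambda^r}{r!}\Big)^j .$$
So $W$ converges in law to a Poisson variable with mean $\lambda^r/r!$.

Generate the labels as in Appendix B. The expected number of non-noisy indices whose pattern is seen at least $r$ times is at most
$$n(1-2\mathcal R^\star)(n/K)^{r-1}\to0 .$$
We may thus replace all labels by independent fair signs, changing $\mathbb P(\mathrm{Sep}_{\rm PbP})$ by $o(1)$.

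Almost surely, $k+2$ observations with the same pattern satisfy a unique affine relation up to scaling, and all its coefficients are nonzero. By Gordan's theorem, they fail to be separable exactly when the labels equal the signs of this relation or their opposites. This has probability $2^{-(k+1)}$, independently across patterns. Therefore
$$\mathbb P(\mathrm{Sep}_{\rm Pb P})=\mathbb E\big[(1-2^{-(k+1)})^W\big]+o(1)\longrightarrow\exp\Big(-\frac{\lambda^r}{2^{k+1}r!}\Big).\qquad∎$$

## E Technical results

**Theorem E.1** (for $\ell=1$: Dietzfelbinger et al., 2010; Fountoulakis and Panagiotou, 2012; Frieze and Melsted, 2012; for $\ell=2$: Fountoulakis et al., 2016). *Fix $k\ge3$ and $\ell\in\{1,2\}$, and draw $\lfloor cd\rfloor$ independent uniform $k$-subsets of $[d]$. The probability that every $T\subset[d]$ contains at most $\ell|T|$ of them tends to $1$ if $c<c_{k,\ell}$, and to $0$ if $c>c_{k,\ell}$.*

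By Hall's theorem, this property is $\ell$-orientability. Since $k\ge3$, the subsets are distinct w.h.p., so sampling with or without replacement makes no difference.

**Theorem E.2** (Edmonds and Fulkerson, 1965). *The function $\nu$ is the rank function of a matroid. Given two matroids on $A$ with rank functions $r_1$ and $r_2$, the set $A$ can be partitioned into an independent set of the first and an independent set of the second if and only if $|A'|\le r_1(A')+r_2(A')$ for all $A'\subset A$.*

**Theorem E.3** (Wagner and Welzl, 2001). *The convex hull of $n$ i.i.d. vectors with a density on $\mathbb R^D$ contains the origin with probability at most $\mathbb P(\mathrm{Bin}(n-1,1/2)\ge D)$.*

**Theorem E.4** (Heilmann and Lieb, 1972). *Consider a graph with $v$ vertices and degrees at most $\Delta$, where $\Delta\ge2$. Let $m_j$ be its number of matchings with $j$ edges. The roots of the matching polynomial $\sum_j(-1)^jm_jx^{v-2j}$ are real, with modulus at most $2\sqrt{\Delta-1}$.*

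**Lemma E.5 (Small sets are matchable).** *Grant Assumption 1 with $k\ge3$. Let $n\le Cd$, and let $\delta\in(0,1)$ satisfy $e^2C\delta^{k-2}\le1/2$. With probability at least $1-1/(\delta d)$, we have $N_{[n]}(T)\le|T|$ for all $|T|\le\delta d$. On this event, every $A$ with $|A|\le\delta d$ is matchable.*

*Proof.* For $1\le t\le\delta d$, the probability that some set of size $t$ contains $t+1$ patterns is at most
$$\binom dt\binom n{t+1}\Big(\frac td\Big)^{k(t+1)}\le\Big(e^2C\Big(\frac td\Big)^{k-2}\Big)^{t+1}\le\Big(\frac t{2\delta d}\Big)^{t+1}\le\frac{t\,2^{-t-1}}{\delta d}.$$
Summing over $t$ proves the first claim. If $A$ is not matchable, then $|T|<N_A(T)\le|A|$ for some $T$, which proves the second. ∎

The next lemma is a finite form of a known principle, and we include its proof for completeness. It combines the integrality argument of Lück (1994) with the locality of the matching polynomial (Abért et al., 2016). See also Bordenave et al. (2011) on the rank of sparse random graphs.

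**Lemma E.6 (Rank without short cycles).** *For all $\Delta\ge2$ and $\varepsilon>0$, there is $g$ with the following property. Consider a bipartite graph with $v$ vertices, degrees at most $\Delta$, and no cycle of length at most $g$. Let $\nu$ be its matching number and $\rho$ the real rank of its biadjacency matrix. Then $\rho\ge\nu-\varepsilon v$.*

*Proof.* Let $\chi$ be the characteristic polynomial of the adjacency matrix and $\mu$ the matching polynomial. Both are monic, with integer coefficients and all roots in $[-\Delta,\Delta]$. Zero is a root of $\chi$ with multiplicity $v-2\rho$, and of $\mu$ with multiplicity $v-2\nu$.

In the Leibniz expansion of $\chi$, a contributing permutation that moves at most $g$ vertices is a product of disjoint transpositions along edges. Hence $\chi$ and $\mu$ have the same coefficient of $x^{v-j}$ for each $j\le g$. By Newton's identities, their roots have the same power sums up to order $g$.

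The nonzero roots of $\mu$ have a nonzero integer product. For $\tau\in(0,1)$, at most $v\log\Delta/\log(1/\tau)$ of them therefore lie in $(-\tau,\tau)$. Take $g$ even and let $F(x)=(1-x^2/\Delta^2)^{g/2}$. Summing over roots with multiplicity,
$$v-2\rho\le\sum_{\chi(x)=0}F(x)=\sum_{\mu(x)=0}F(x)\le v-2\nu+\frac{v\log\Delta}{\log(1/\tau)}+v\Big(1-\frac{\tau^2}{\Delta^2}\Big)^{g/2}.$$
Choose $\tau$ small and then $g$ large. ∎

**Lemma E.7 (Rank of the masks on all subsamples).** *Fix $k\ge3$, $C$ and $\varepsilon>0$. Under Assumption 1 with $n\le Cd$, w.h.p. $\rho(A)\ge\nu(A)-\varepsilon d$ for all $A\subset[n]$.*

*Proof.* Fix an integer $\Delta\ge k$, and take $g$ from Lemma E.6 with tolerance $\varepsilon/(2C+2)$. Call an index $i$ *bad* if $S_i$ contains a coordinate of degree greater than $\Delta$ in the incidence graph, or if $i$ lies on a cycle of length at most $g$.

Given $j\in S_i$, the number of other patterns that contain $j$ has mean at most $Ck$. By Markov's inequality, the expected number of bad indices of the first kind is at most $C^2k^2d/\Delta$. The expected number of cycles of length $2s$ is at most $n^sd^s(k/d)^{2s}\le(Ck^2)^s$, so the expected number of the second kind is bounded. Hence, with probability at least $1-2C^2k^2/(\varepsilon\Delta)-o(1)$, at most $\varepsilon d/2$ indices are bad.

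On this event, take any $A\subset[n]$ and let $A^\circ$ be $A$ without its bad indices. Lemma E.6 applies to the graph between $A^\circ$ and $[d]$, which has at most $(C+1)d$ vertices. Thus
$$\rho(A)\ge\rho(A^\circ)\ge\nu(A^\circ)-\varepsilon d/2\ge\nu(A)-\varepsilon d .$$
Since $\Delta$ is arbitrary, the lemma follows. ∎
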